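# CONTINUOUSLY DIFFERENTIABLE LIFTINGS OF EQUILIBRIUM CONSTRAINTS AND A CONVERSE OF SARD'S THEOREM FOR HOMEOMORPHISMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lifting replaces a complementarity constraint by continuously differentiable equalities, using a one-to-one parametrization of the complementarity set. We determine exactly which equilibrium constraints given by finite-dimensional maximal monotone operators can be treated in this way. The graph of such an operator has a continuously differentiable homeomorphic parametrization if, and only if, its resolvent is continuously differentiable outside a closed set of Lebesgue measure zero. The same criterion applies to the graph of any locally Lipschitz-continuous mapping between Euclidean spaces. No stratification or semialgebraic structure is assumed. The main step is a converse of Sard's theorem: in every dimension, each closed null set is the set of critical values of a continuously differentiable homeomorphism of the space whose derivative vanishes at all critical points. We also show that the criterion guarantees no modulus of continuity for the derivative of the parametrization.

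**Key words:** mathematical program with equilibrium constraints, lifting, maximal monotone operator, Sard's theorem, change of variables.

**AMS subject classifications.** 90C33, 49J52, 26B05, 58C25.

## 1 Introduction

This paper concerns the *mathematical program with equilibrium constraints* (MPEC)

$$\min\ f(x)\quad\text{s.t.}\quad 0\in H_i(x)+T_i(G_i(x)),\quad i=1,\ldots,m, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G_i,H_i:\mathbb R^n\to\mathbb R^{d_i}$ are continuously differentiable, and each $T_i$ is a maximal monotone operator on $\mathbb R^{d_i}$. Normal cone mappings give variational inequalities and conic complementarity constraints, while subdifferentials give optimality conditions for convex lower-level problems. If every $T_i$ is the normal cone mapping of $\mathbb R_+$, then (1.1) is a *mathematical program with complementarity constraints* (MPCC).

Stein [19] observed that the kink of the set $\{(a,b)\in\mathbb R^2_+\mid ab=0\}$ disappears when this set is viewed as the projection of a smooth space curve. Izmailov, Pogosyan and Solodov [11] used the parametrization

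$$y\mapsto\big((\min\{0,y\})^2,\ (\max\{0,y\})^2\big) \tag{1.2}$$

and developed a semismooth Newton method for the resulting equality-constrained problem. Two features of (1.2) underlie this approach. It is a homeomorphism onto the complementarity set, so local solutions are neither lost nor created. It is also continuously differentiable, so the classical Lagrange theory applies. We call a parametrization with these two features a *$C^1$-lifting*. The effect of more general smooth parametrizations on optimization problems is studied in [13].

Which equilibrium constraints admit a $C^1$-lifting? We prove that the graph of a maximal monotone operator $T$ has one *if, and only if, the resolvent $(I+T)^{-1}$ is continuously differentiable outside a closed null set*. More generally, let $F:\mathbb R^d\to\mathbb R^p$ be locally Lipschitz-continuous. There is a homeomorphism $h$ of $\mathbb R^d$ with both $h$ and $F\circ h$ continuously differentiable if, and only if, $F$ is continuously differentiable outside a closed null set (Theorem 4.2).

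For $d=1$, such questions are classical. Zahorski [22] and Choquet [6] studied everywhere differentiable parametrizations of curves, and Bruckner and Goffman [5] characterized the functions that become continuously differentiable after a change of variable; see also [7, 12]. In higher dimensions, the closest results known to us are those of Ohmoto and Shiota [16] and Pawłucki [17]. They treat semialgebraic and definable mappings, whose singularities decompose into finitely many smooth strata.

Necessity of our criterion is immediate from Sard's theorem. For sufficiency, we construct, for any closed null set $E\subset\mathbb R^d$, a continuously differentiable homeomorphism $h$ such that

$$h'(y)=0\quad\text{whenever}\quad h(y)\in E \tag{1.3}$$

(Theorem 4.1). On the line, one can take for $h^{-1}$ a primitive of a positive locally integrable function that is continuous off $E$ and tends to infinity at $E$. For $d\ge2$ the situation is different. By (1.3) and injectivity, $h^{-1}(E)$ contains no rectifiable arc. Thus even the preimage of a segment must be a curve of the kind discovered by Whitney [21]. Moreover, a general null set has no strata along which a construction could proceed.

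We combine three operations. An optimal transport potential creates volume around $E$, though possibly by stretching in one direction only. Induction on the dimension deals with the parts of $E$ near the walls of a fine grid, which separates the remainder into small pieces. Each piece is then moved into a tiny ball, where the available volume is converted into stretching in all directions.

Section 2 contains the definitions and the necessity argument. The construction for compact sets is carried out in Section 3. In Section 4 we obtain the main theorems, apply them to (1.1), and compare them with earlier results. Section 5 gives examples. It also shows that the criterion does not ensure a Lipschitz-continuous derivative, which the Newton method of [11] would need.

Our notation is as follows. The symbol $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm, $B(x,r)$ is a closed ball, and $|U|$ is the Lebesgue measure of $U$. A set is *null* if its measure is zero. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. From now on, "smooth" means infinitely differentiable, and diffeomorphisms are smooth unless stated otherwise. Primes denote derivatives with respect to the space variable.

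## 2 Some basic facts about liftings and deformations

A *$C^1$-lifting* of a set $\Gamma\subset\mathbb R^N$ is a continuously differentiable mapping $\varphi:S\to\mathbb R^N$ which is a homeomorphism onto $\Gamma$, where $S$ is a finite-dimensional $C^1$-manifold without boundary. This includes the setting of [19], where $S$ is a submanifold of a larger space and $\varphi$ is the projection.

For a locally Lipschitz-continuous $F:\mathbb R^d\to\mathbb R^p$, let $\operatorname{gph}F$ be its graph. Let $\operatorname{sing}F$ be the set of points having no neighborhood on which $F$ is continuously differentiable. This set is closed. It need not be null, although $F$ is differentiable almost everywhere.

If $T$ is maximal monotone on $\mathbb R^d$, then its resolvent $J=(I+T)^{-1}$ is single-valued, everywhere defined and nonexpansive [15]. Consequently,

$$D_T=\{(a,b)\mid 0\in b+T(a)\}=\{(J(v),\,J(v)-v)\mid v\in\mathbb R^d\}. \tag{2.1}$$

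The sets $D_T$, $\operatorname{gph}T$ and $\operatorname{gph}J$ are images of one another under invertible linear mappings. It is therefore enough to study Lipschitz graphs.

**Proposition 2.1** *Let $F:\mathbb R^d\to\mathbb R^p$ be locally Lipschitz-continuous, and let $\varphi=(h,F\circ h):S\to\mathbb R^d\times\mathbb R^p$ be a $C^1$-lifting of $\operatorname{gph}F$.*

*Then $\dim S=d$, and $h'(y)$ is singular whenever $h(y)\in\operatorname{sing}F$. In particular, $\operatorname{sing}F$ is null.*

**Proof.** The mapping $h:S\to\mathbb R^d$ is a homeomorphism, so $\dim S=d$. If $h'(y)$ is nonsingular, then $h^{-1}$ is continuously differentiable near $h(y)$, and so is $F=(F\circ h)\circ h^{-1}$. Hence $\operatorname{sing}F$ consists of critical values of $h$. By Sard's theorem [18], the critical values of a $C^1$-mapping between manifolds of equal dimension form a null set. ∎

For the converse we shall use the following result of Brenier [4] and McCann [14]; see also [20, Theorems 2.12 and 4.8].

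**Theorem 2.1** *Let $U,\tilde U\subset\mathbb R^d$ be nonempty bounded open sets.*

*Then there is a convex function $\psi_0:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, finite on $U$, such that*

$$\psi_0'(x)\in\tilde U,\qquad \det\psi_0''(x)=|\tilde U|/|U|\qquad\text{for almost all }x\in U,$$

*where $\psi_0''$ is the second derivative in the sense of Alexandrov.*

Recall also that the distributional Hessian of a finite convex function is a positive semidefinite matrix measure, and that the Alexandrov derivative is the density of its absolutely continuous part.

The induction will require extending diffeomorphisms from a hyperplane to the whole space. For this reason we keep track of isotopies. Let $W\subset\mathbb R^d$ be open, $L\ge1$ and $\varepsilon>0$. An *$(L,\varepsilon)$-deformation in $W$* is a family of diffeomorphisms $h_t$ of $\mathbb R^d$, $t\in[0,1]$, such that $h_t(y)$ is smooth in $(t,y)$, $h_0$ is the identity, all $h_t$ equal the identity outside one compact subset of $W$, and

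$$\|h_t'(y)\|\le L,\qquad \|\partial_th_t(y)\|\le\varepsilon\qquad\forall\,t,\ y.$$

It follows that $h_t(W)=W$ and $\|h_t(y)-y\|\le\varepsilon$. Preimages of compact null sets under $h_t$ are compact and null.

Two elementary rules will be used repeatedly. First, if $h_t$ is an $(L,\varepsilon)$-deformation and $k_t$ is an $(\tilde L,\tilde\varepsilon)$-deformation in $W$, then

$$h_t\circ k_t\ \text{ is an }\ (L\tilde L,\ \varepsilon+L\tilde\varepsilon)\text{-deformation in }W. \tag{2.2}$$

Second, finitely many $(L,\varepsilon)$-deformations in pairwise disjoint open sets combine into an $(L,\varepsilon)$-deformation in their union.

Finally, a *grid of mesh $\delta$* is determined by a vector $c\in\mathbb R^d$. Its *walls in direction $j$* are the hyperplanes $\{y\mid y_j=a\}$, $a\in c_j+\delta\mathbb Z$. Its *cells* are the open cubes that remain when all walls are removed. A point of a cell is *central* if it lies in the concentric cube of side $\delta/2$.

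## 3 Contracting deformations for compact null sets

Our goal in this section is the following property.

**(P$_d$)** *There is a constant $L_d\ge1$ such that for every compact null set $E\subset\mathbb R^d$, every open set $W\supset E$, and all $\varepsilon,\eta>0$, some $(L_d,\varepsilon)$-deformation $h_t$ in $W$ satisfies*

$$\|h_1'(y)\|\le\eta\qquad\forall\,y\in h_1^{-1}(E). \tag{3.1}$$

It is essential that $L_d$ depends on neither $E$ nor $\eta$. The identity serves when $E$ is empty, and we disregard that case below.

We begin by stretching in one direction, which we cannot prescribe. The argument is borrowed from the transport proof of the isoperimetric inequality; see [20, Chapter 6].

**Lemma 3.1** *Let $E\subset\mathbb R^d$ be a compact null set, and let $\Lambda,\varepsilon>0$.*

*Then there is a smooth convex function $\psi:\mathbb R^d\to\mathbb R$ such that $\|\psi'\|\le\varepsilon$ everywhere, and the largest eigenvalue of $\psi''(x)$ exceeds $\Lambda$ for all $x\in E$.*

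**Proof.** Let $\tilde U$ be the open ball of radius $\varepsilon$ about the origin. Choose a bounded open set $U\supset E$ with $a=(|\tilde U|/|U|)^{1/d}>\Lambda$, and take $\psi_0$ from Theorem 2.1. Replace $\psi_0$ by the supremum of its tangent affine functions at those points of $U$ where its gradient exists and belongs to $\tilde U$. These points are dense in $U$, so the function is unchanged on $U$. It is now convex and $\varepsilon$-Lipschitz on $\mathbb R^d$.

By the arithmetic-geometric mean inequality, $\operatorname{tr}\psi_0''\ge da$ almost everywhere in $U$. Hence $\Delta\psi_0\ge da$ in $U$ in the sense of distributions. Let $\psi$ be the convolution of $\psi_0$ with a smooth probability density supported in a sufficiently small ball about the origin. Then $\psi$ is smooth, convex and $\varepsilon$-Lipschitz, and $\operatorname{tr}\psi''\ge da>d\Lambda$ on $E$. ∎

Next we obtain stretching in all directions on one small ball in each nearby cell. The result is stated for the inverse mapping. The balls have radius $r\delta$ and the stretching factor is $R/r$, so the product of the two can be made an arbitrarily large multiple of $\delta$.

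**Proposition 3.1** *For every $R\ge1$ there is $r\in(0,1)$, depending only on $d$ and $R$, with the following property. Let $E\subset\mathbb R^d$ be a compact null set, let $W\supset E$ be open, and let $\varepsilon>0$.*

*Then there is $\delta_0>0$ such that, for every grid of mesh $\delta\le\delta_0$, the cells $Q_1,\ldots,Q_N$ at distance at most $\delta$ from $E$ lie in $W$. Moreover, there exist central points $x^i\in Q_i$ and a $(2,\varepsilon)$-deformation $q_t$ in $W$ such that*

$$\|q_1'(y)\|\le r/R\qquad\text{whenever}\quad q_1(y)\in\bigcup_{i=1}^NB(x^i,r\delta). \tag{3.2}$$

**Proof.** Fix a smooth function $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1/2)$ and has compact support in the open unit ball. Let $A\ge1$ bound $\|\zeta'\|$ and $\|\zeta''\|$. Define $s$, $\Lambda$ and $r$ by

$$s=48AR,\qquad \sqrt\Lambda=2\big(12s(4s+3)\big)^d,\qquad r=1/\sqrt\Lambda. \tag{3.3}$$

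Take a smooth $\chi:\mathbb R^d\to[0,1]$ with compact support in $W$ that equals $1$ near $E$. By Lemma 3.1, there are a smooth convex function $\psi$ satisfying

$$\|\psi'\|\le\varepsilon/4,\qquad \|\psi'\|\,\|\chi'\|\le1/2\qquad\text{on }\mathbb R^d, \tag{3.4}$$

and a bounded open set $V\supset E$ on which $\chi=1$ and the largest eigenvalue of $\psi''$ exceeds $\Lambda$.

Let $M(x)$ be obtained from $I+\psi''(x)$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,\Lambda\}$. Then $M$ is continuous, and

$$I\preceq M(x)\preceq\Lambda I,\qquad M(x)\preceq I+\psi''(x),\qquad \det M(x)\ge\Lambda\qquad\forall\,x\in V. \tag{3.5}$$

Write $\ell=s\delta$. Choose $\delta_0$ so small that, for $\delta\le\delta_0$, all points within distance $(1+\sqrt d+s)\delta$ of $E$ belong to $V$, the inequality $\ell\sqrt\Lambda\le\varepsilon/4$ holds, and

$$M(x)\preceq2M(z)\qquad\text{if }x,z\in V,\ \|x-z\|\le2\ell. \tag{3.6}$$

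The last requirement can be met because $M$ is uniformly continuous on $V$ and $M\succeq I$.

*Choice of the points.* For $x\in Q_i$, consider the ellipsoid

$$\mathcal E(x)=\{z\mid\|M(x)^{1/2}(z-x)\|<\ell\}\subset B(x,\ell)\subset V.$$

We choose the central points successively so that the ellipsoids $\mathcal E(x^i)$ are pairwise disjoint. Suppose that $x^1,\ldots,x^{i-1}$ have been chosen, and set $M_j=M(x^j)$. If $x\in Q_i$ and $\mathcal E(x)$ meets $\mathcal E(x^j)$, then $\|x-x^j\|<2\ell$, and (3.6) gives

$$\|M_j^{1/2}(x-x^j)\|<(\sqrt2+1)\ell<3\ell.$$

By (3.5), the points $x$ satisfying this inequality occupy a volume of at most $(6\ell)^d/\sqrt\Lambda$. At most $(4s+3)^d$ cells come within distance $2\ell$ of $Q_i$. The total excluded volume is therefore at most

$$(4s+3)^d(6s\delta)^d/\sqrt\Lambda=\tfrac12(\delta/2)^d.$$

This is less than the volume of the set of central points, so $x^i$ can be chosen.

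*Modification of the potential.* Define

$$u_i(x)=\sqrt{r^2\delta^2+\|x-x^i\|^2},\qquad w_i(x)=\zeta\big(M_i^{1/2}(x-x^i)/\ell\big),\qquad b_i=\frac{\ell}{16A}\,u_iw_i.$$

The function $b_i$ is smooth and has compact support in $\mathcal E(x^i)$. On this ellipsoid, $u_i$ is convex, $\|u_i'\|\le1$ and $0<u_i\le2\ell$. Since $\|\xi\|\le\|M_i^{1/2}\xi\|$ for every $\xi\in\mathbb R^d$, the product rule yields

$$\langle(u_iw_i)''\xi,\xi\rangle\ge-2\|\xi\|\frac A\ell\|M_i^{1/2}\xi\|-2\ell\frac A{\ell^2}\|M_i^{1/2}\xi\|^2\ge-\frac{4A}\ell\langle M_i\xi,\xi\rangle.$$

Also, $\|(u_iw_i)'\|\le1+2A\sqrt\Lambda$. Thus

$$b_i''\succeq-\tfrac14M_i,\qquad \|b_i'\|\le\ell\sqrt\Lambda\le\varepsilon/4. \tag{3.7}$$

For $x\in B(x^i,r\delta)$ we have $\|M_i^{1/2}(x-x^i)\|\le\delta<\ell/2$, so $w_i=1$ near $x$. At such points the smallest eigenvalue of $u_i''$ equals $r^2\delta^2/u_i^3\ge1/(3r\delta)$. By (3.3),

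$$b_i''\succeq\frac{\ell}{48Ar\delta}\,I=\frac Rr\,I\qquad\text{on }B(x^i,r\delta). \tag{3.8}$$

*The deformation.* Set

$$g_t(x)=x+t\Big(\chi(x)\psi'(x)+\sum_{i=1}^Nb_i'(x)\Big).$$

Outside the ellipsoids, convexity of $\psi$ and (3.4) imply that $\langle g_1'(x)\xi,\xi\rangle\ge\|\xi\|^2/2$. For $x\in\mathcal E(x^i)$, relations (3.5)–(3.7) give

$$g_1'(x)=I+\psi''(x)+b_i''(x)\succeq M(x)-\tfrac14M_i\succeq\tfrac12M(x)\succeq\tfrac12I.$$

Hence each $g_t$ is strongly monotone with modulus $1/2$. It is therefore a diffeomorphism, and its inverse $q_t$ satisfies $\|q_t'\|\le2$. Differentiating $g_t(q_t(y))=y$ with respect to $t$, and using (3.4), (3.7) and disjointness of the ellipsoids, we obtain $\|\partial_tq_t\|\le\varepsilon$. Thus $q_t$ is a $(2,\varepsilon)$-deformation in $W$. Finally, (3.8) implies that $g_1'\succeq(R/r)I$ on $B(x^i,r\delta)$, which proves (3.2). ∎

The next lemma pulls a compact subset of a cell back into a small ball. The bound does not depend on how close this subset comes to the walls.

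**Lemma 3.2** *Let $Q$ be a cell of a grid of mesh $\delta$, let $\bar x\in Q$ be central, let $Z\subset Q$ be compact, and let $r\in(0,1)$.*

*Then there is a $(9d/r,\sqrt d\,\delta)$-deformation $p_t$ in $Q$ such that $p_1^{-1}(Z)\subset B(\bar x,r\delta)$.*

**Proof.** We may assume that $\bar x=0$. Choose a compact convex set $X$ with smooth boundary such that $Z\cup B(0,\delta/8)\subset X\subset Q$. A suitable $\ell_{2k}$-ball about the center of $Q$, with $k$ large, will do. The gauge $\gamma$ of $X$ is smooth away from the origin, where it satisfies

$$\|\gamma'(y)\|\le8/\delta,\qquad \|y\|/\gamma(y)\le\sqrt d\,\delta.$$

Take $\kappa>1$ with $\kappa X\subset Q$, and let $\rho=r/\sqrt d$. Since $0<(\kappa-1)/(\kappa-\rho)<1$, there is a smooth function $\lambda$ on $[0,\infty)$ such that

$$0<\lambda'\le1/\rho,\qquad \lambda(\tau)=\tau/\rho\ \text{ for }\tau\le\rho,\qquad \lambda(\tau)=\tau\ \text{ for }\tau\ge\kappa.$$

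Set $\lambda_t(\tau)=(1-t)\tau+t\lambda(\tau)$ and

$$p_t(y)=\frac{\lambda_t(\gamma(y))}{\gamma(y)}\,y,\qquad p_t(0)=0.$$

These mappings are linear near the origin, equal the identity outside $\kappa X$, and have positive derivative along every ray. They are therefore diffeomorphisms. Both $\lambda_t'(\tau)$ and $\lambda_t(\tau)/\tau$ belong to $(0,1/\rho]$, so

$$\|p_t'(y)\|=\Big\|\frac{\lambda_t(\gamma)}\gamma I+\Big(\lambda_t'(\gamma)-\frac{\lambda_t(\gamma)}\gamma\Big)\frac y\gamma(\gamma')^{\rm T}\Big\|\le\frac{1+8\sqrt d}\rho\le\frac{9d}r.$$

Moreover, $\|\partial_tp_t(y)\|=\|p_1(y)-y\|\le\sqrt d\,\delta$. Finally, $p_1^{-1}(X)=\rho X\subset B(0,r\delta)$. ∎

We now separate the set along the walls of a grid. Translating a grid so that it meets a given set in small sections is a device going back to Federer and Fleming [8]; see also [10].

**Proposition 3.2** *Suppose that either $d=1$, or $d\ge2$ and* (P$_{d-1}$) *holds.*

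*Then there is $C\ge1$, depending only on $d$, with the following property. For every compact null set $E\subset\mathbb R^d$, every open set $W\supset E$, all $\delta,\varepsilon>0$ and every $\eta\in(0,1)$, there exist a grid of mesh $\delta$, a $(C,\varepsilon)$-deformation $k_t$ in $W$, and a compact set $Z\subset k_1^{-1}(E)$ disjoint from the walls, such that*

$$\|k_1'(y)\|\le\eta\qquad\forall\,y\in k_1^{-1}(E)\setminus Z. \tag{3.9}$$

**Proof.** We first treat one direction. We claim that there is $C_0\ge1$, depending only on $d$, such that for any $E$, $W$, $\delta$, $\varepsilon$ as above and any $\theta\in(0,1)$, one can choose the walls in this direction and a $(C_0,\varepsilon)$-deformation $k_t$ in $W$ with

$$\|k_1'(y)\|\le\theta\quad\text{if }k_1(y)\in E\text{ and }y\text{ lies on one of these walls}. \tag{3.10}$$

For $d=1$, choose $c$ such that $c+\delta\mathbb Z$ misses $E$, and take the identity.

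For $d\ge2$, consider the last direction and write $y=(z,\tau)\in\mathbb R^{d-1}\times\mathbb R$. By Fubini's theorem, $c_d$ can be chosen so that all the sections

$$E^a=\{z\mid(z,a)\in E\},\qquad a\in c_d+\delta\mathbb Z,$$

are null in $\mathbb R^{d-1}$. Only finitely many of them are nonempty. For each of those, choose an open set $V\supset E^a$ and $\sigma\in(0,\delta/2)$ such that $W^a=V\times(a-\sigma,a+\sigma)\subset W$. The sets $W^a$ are disjoint and each meets only one wall, so it suffices to work in one of them.

Let $\varepsilon_1\in(0,\sigma/2]$. By (P$_{d-1}$), there is an $(L_{d-1},\varepsilon_1)$-deformation $v_t$ in $V$ with $\|v_1'\|\le\theta$ on $v_1^{-1}(E^a)$. Take a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(-1,1)$ that equals $1$ near $0$ and satisfies $|\chi'|\le2$. Then

$$P_t(z,\tau)=\big(v_{t\chi((\tau-a)/\sigma)}(z),\ \tau\big)$$

is an $(L_{d-1}+1,\varepsilon_1)$-deformation in $W^a$, since the derivative of its first component with respect to $\tau$ has norm at most $2\varepsilon_1/\sigma\le1$.

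To contract across the wall, take a smooth $\zeta:\mathbb R^{d-1}\to[0,1]$ with compact support in $V$ that equals $1$ on $v_1^{-1}(E^a)$. Take also a smooth $b:\mathbb R\to\mathbb R$ with compact support in $(-1,1)$ such that $b(0)=0$, $b'(0)=1$ and $|b'|\le1$. For $\nu\in(0,\sigma]$ with $\nu\sup\|\zeta'\|\le1$, define

$$N_t(z,\tau)=\Big(z,\ \tau-t(1-\theta)\,\zeta(z)\,\nu\,b\big((\tau-a)/\nu\big)\Big).$$

The derivative of the last component with respect to $\tau$ belongs to $[\theta,2]$, and its derivative with respect to $z$ has norm at most $1$. Hence $N_t$ is a $(3,\nu)$-deformation in $W^a$.

By (2.2), $k_t=P_t\circ N_t$ is a $(C_0,\varepsilon)$-deformation with $C_0=3(L_{d-1}+1)$, provided $\varepsilon_1$ and $\nu$ are small enough. We have $k_1(z,a)=(v_1(z),a)$. If this point belongs to $E$, then $k_1'(z,a)$ is block diagonal with blocks $v_1'(z)$ and $\theta$. This proves (3.10).

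We now treat the directions successively, with $\theta=\eta/(2C_0^{d-1})$ and $Z_0=E$. For $j=1,\ldots,d$, apply the claim to $Z_{j-1}$ in direction $j$ to obtain $k_t^j$, and set

$$Z_j=\{y\mid k_1^j(y)\in Z_{j-1},\ \|(k_1^j)'(y)\|\ge2\theta\}.$$

This is a compact null subset of $W$ that misses the walls in direction $j$. For $j>1$, we choose the speed bound of $k_t^j$ smaller than the distance from $Z_{j-1}$ to the previously chosen walls. Then $Z_j$ misses those walls too.

If the speed bounds are small enough, $k_t=k_t^1\circ\cdots\circ k_t^d$ is a $(C,\varepsilon)$-deformation with $C=C_0^d$. Let $Z=Z_d$, so that $Z\subset k_1^{-1}(E)$. Suppose that $k_1(y)\in E$ and $\|k_1'(y)\|>\eta$. Then each factor in the chain rule for $k_1'(y)$ has norm greater than $\eta/C_0^{d-1}=2\theta$. The definitions of $Z_1,\ldots,Z_d$ now give $y\in Z$, which proves (3.9). ∎

The three constructions combine as follows.

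**Theorem 3.1** *Property* (P$_d$) *holds for every $d\ge1$.*

**Proof.** We argue by induction on $d$, so Proposition 3.2 is available. Let $C$ be its constant. Set $R=18dC$, take the corresponding $r$ from Proposition 3.1, and let $L=R/r$. These numbers depend only on $d$.

We first construct an $(L,\varepsilon)$-deformation satisfying (3.1) with $\eta=1/2$. Apply Proposition 3.1 with the speed bound $\varepsilon/L$, and fix $\delta\le\delta_0$ such that $(1+C\sqrt d)\delta\le\varepsilon/2$. Apply Proposition 3.2 with mesh $\delta$, speed bound $\delta$, and $r/(36d)$ in place of $\eta$. This gives a grid, a deformation $k_t$ and a compact set $Z$. For this grid, Proposition 3.1 supplies the cells $Q_i$, the points $x^i$ and the deformation $q_t$.

Every point of $Z$ is within distance $\delta$ of $E$, and $Z$ misses the walls. Thus $Z$ is the union of the compact sets $Z\cap Q_i$. Applying Lemma 3.2 in each $Q_i$, we obtain a $(9d/r,\sqrt d\,\delta)$-deformation $p_t$ in $W$ with

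$$p_1^{-1}(Z)\subset\bigcup_iB(x^i,r\delta). \tag{3.11}$$

Define $h_t=k_t\circ p_t\circ q_t$. By (2.2),

$$\|h_t'\|\le C\cdot\frac{9d}r\cdot2=L,\qquad \|\partial_th_t\|\le\delta+C\sqrt d\,\delta+\frac{9dC}r\cdot\frac\varepsilon L\le\varepsilon.$$

Let $h_1(y)\in E$, and set $z=p_1(q_1(y))$. If $z\notin Z$, then (3.9) gives

$$\|h_1'(y)\|\le\frac r{36d}\cdot\frac{9d}r\cdot2=\frac12.$$

If $z\in Z$, then (3.11) and (3.2) give

$$\|h_1'(y)\|\le C\cdot\frac{9d}r\cdot\frac rR=\frac12.$$

This settles the case $\eta=1/2$.

For arbitrary $\eta$, choose an integer $N\ge1$ with $2^{-N}\le\eta$. Let $\Psi_0$ be the identity. Suppose that $\Psi_j$ is a diffeomorphism equal to the identity outside a compact subset of $W$, that $\|\Psi_j'\|\le2L$ everywhere, and that $\|\Psi_j'\|\le2^{-j}$ on $E_j=\Psi_j^{-1}(E)$. Then

$$W_j=\{y\in W\mid\|\Psi_j'(y)\|<2^{1-j}\}$$

is an open neighborhood of $E_j$. By the case already settled, there is an $(L,\varepsilon/(4NL))$-deformation $h_t^j$ in $W_j$ with $\|(h_1^j)'\|\le1/2$ on $(h_1^j)^{-1}(E_j)$.

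The derivative of $\Psi_j\circ h_t^j$ equals $\Psi_j'$ outside $W_j$, and has norm at most $2^{1-j}L\le2L$ in $W_j$. Consequently, $\Psi_{j+1}=\Psi_j\circ h_1^j$ has the same properties as $\Psi_j$, with $j+1$ in place of $j$.

Each family $\Psi_j\circ h_t^j$, $j=0,\ldots,N-1$, has speed at most $\varepsilon/(2N)$. Run these families consecutively on time intervals of length $1/N$, using smooth changes of time that are constant near the endpoints and have derivative at most $2N$. The result is a $(2L,\varepsilon)$-deformation in $W$ ending at $\Psi_N$. Hence (P$_d$) holds with $L_d=2L$. ∎

## 4 Globalization of the construction and the lifted reformulation

By Sard's theorem, the critical values of a continuously differentiable homeomorphism of $\mathbb R^d$ form a closed null set. We now show that there is no other restriction on this set, even if all critical points are required to have rank zero.

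**Theorem 4.1** *Let $E\subset\mathbb R^d$ be a closed null set, let $W\supset E$ be open, and let $\varepsilon>0$.*

*Then there is a continuously differentiable homeomorphism $h$ of $\mathbb R^d$ such that:*

(a) *$h'(y)=0$ for all $y\in h^{-1}(E)$, and $h^{-1}(E)$ is null;*

(b) *$h$ is a smooth diffeomorphism of $\mathbb R^d\setminus h^{-1}(E)$ onto $\mathbb R^d\setminus E$;*

(c) *$h$ equals the identity outside $W$, and $\|h(y)-y\|\le\varepsilon$ and $\|h'(y)\|\le2L_d^2$ for all $y$.*

**Proof.** Set $L=L_d^2$. We first show that for any $E$, $W$, $\varepsilon$ as in the statement there is a diffeomorphism $k$, equal to the identity outside a closed set contained in $W$, such that

$$\|k(y)-y\|\le\varepsilon,\quad\|k'(y)\|\le L\quad\forall\,y,\qquad \|k'(y)\|\le1/2\quad\forall\,y\in k^{-1}(E). \tag{4.1}$$

For $j=0,1,\ldots,$ let

$$A_j=\{x\mid j-\tfrac14\le\|x\|\le j+\tfrac54\},\qquad U_j=\{x\mid j-\tfrac13<\|x\|<j+\tfrac43\}.$$

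The family $\{U_j\}$ is locally finite, and its members with indices of the same parity are disjoint. For every even $j$, apply Theorem 3.1 to $E\cap A_j$ in $W\cap U_j$, with $\eta=1/(2L_d)$ and speed bound $\min\{\varepsilon/2,1/4\}$. The final mappings of these deformations combine into a diffeomorphism $k^{\rm e}$. Do the same for odd $j$ and the sets $(k^{\rm e})^{-1}(E)\cap A_j$ to obtain $k^{\rm o}$.

The mapping $k=k^{\rm e}\circ k^{\rm o}$ satisfies the first two bounds in (4.1). Let $k(y)\in E$ and $j\le\|k(y)\|\le j+1$. Both $k(y)$ and $k^{\rm o}(y)$ belong to $A_j$. Whatever the parity of $j$, one factor in the chain rule for $k'(y)$ therefore has norm at most $1/(2L_d)$. This proves (4.1).

We now iterate. Let $\Psi_0$ be the identity, $E_0=E$ and $W_0=W$. Given $\Psi_j$, $E_j$ and $W_j$, take a diffeomorphism $k^j$ satisfying (4.1) for $E_j$, $W_j$ and $2^{-j-1}\varepsilon$. Set

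$$\Psi_{j+1}=\Psi_j\circ k^j,\qquad E_{j+1}=\Psi_{j+1}^{-1}(E).$$

Then $E_{j+1}$ is a closed null set contained in $W_j$, and $\|\Psi_{j+1}'\|\le2^{-j-1}$ on $E_{j+1}$. We can therefore choose the open sets $W_j\supset E_j$, $j\ge1$, so that

$$\operatorname{cl}W_j\subset W_{j-1},\qquad |W_j|\le2^{-j}, \tag{4.2}$$

$$\|\Psi_j'(y)\|<2^{1-j},\qquad \operatorname{dist}(\Psi_j(y),E)<2^{-j}\qquad\forall\,y\in W_j. \tag{4.3}$$

The first inequality in (4.3) also holds for $j=0$. Outside $W_j$ we have $\Psi_{j+1}'=\Psi_j'$, while in $W_j$ we have $\|\Psi_{j+1}'\|\le2^{1-j}L$. Hence, on the whole space,

$$\|\Psi_j'\|\le2L,\qquad \|\Psi_{j+1}'-\Psi_j'\|\le2^{1-j}(L+1),$$

$$\|\Psi_{j+1}-\Psi_j\|\le2^{-j}L\varepsilon,\qquad \|\Psi_{j+1}^{-1}-\Psi_j^{-1}\|\le2^{-j-1}\varepsilon.$$

It follows that $\Psi_j$ converges uniformly, together with its derivative, to a continuously differentiable mapping $h$. Also, $\Psi_j^{-1}$ converges uniformly to a continuous mapping $g$. Passing to the limit in $\Psi_j\circ\Psi_j^{-1}$ and $\Psi_j^{-1}\circ\Psi_j$, we see that $g=h^{-1}$. The same estimates give (c).

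Let $x\in E$ and $y^j=\Psi_j^{-1}(x)\in E_j$. Then $y^j\to g(x)$ and $\|\Psi_j'(y^j)\|\le2^{-j}$, so $h'(g(x))=0$. By (4.2), $g(x)$ belongs to every $W_j$. Hence $g(E)$ is null, and (a) follows.

Finally, let $\operatorname{dist}(x,E)>2^{-j}$, where $j\ge1$. By (4.3), $\Psi_l^{-1}(x)\notin W_l$ for all $l\ge j$, and thus $\Psi_{l+1}^{-1}(x)=\Psi_l^{-1}(x)$. So $g$ coincides with the diffeomorphism $\Psi_j^{-1}$ on the open set of such points $x$. This proves (b). ∎

The characterization of liftable graphs follows.

**Theorem 4.2** *For a locally Lipschitz-continuous mapping $F:\mathbb R^d\to\mathbb R^p$, the following statements are equivalent:*

(a) *$\operatorname{gph}F$ has a $C^1$-lifting;*

(b) *$\operatorname{sing}F$ is null;*

(c) *there is a homeomorphism $h$ of $\mathbb R^d$ such that $h$ and $F\circ h$ are continuously differentiable.*

*When they hold, $h$ can be chosen so that the derivative of the lifting $(h,F\circ h)$ vanishes on the null set $h^{-1}(\operatorname{sing}F)$ and has rank $d$ everywhere else.*

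**Proof.** Clearly (c) implies (a), and (a) implies (b) by Proposition 2.1.

Assume (b), and take $h$ from Theorem 4.1 for $E=\operatorname{sing}F$. Outside $h^{-1}(E)$, the mapping $F\circ h$ is continuously differentiable and $h'$ is nonsingular. Let $h(\bar y)\in E$, and let $\ell$ be a Lipschitz constant of $F$ near $h(\bar y)$. Then

$$\|F(h(y))-F(h(\bar y))\|\le\ell\|h(y)-h(\bar y)\|=o(\|y-\bar y\|),$$

so $(F\circ h)'(\bar y)=0$. Thus $F\circ h$ is differentiable everywhere. For all $y$ near $\bar y$ we have $\|(F\circ h)'(y)\|\le\ell\|h'(y)\|$, and the right-hand side tends to zero as $y\to\bar y$. Hence the derivative is continuous at $\bar y$ as well. ∎

We return to problem (1.1). Let $J_i$ be the resolvent of $T_i$, and write $\Phi_i=(G_i,H_i)$. For a feasible point $\bar x$, set $\bar v_i=G_i(\bar x)-H_i(\bar x)$ and

$$\Theta_i(\bar x)=\begin{cases}\{0\},&\text{if }\bar v_i\in\operatorname{sing}J_i,\\ \{(J_i'(\bar v_i)\xi,\ J_i'(\bar v_i)\xi-\xi)\mid\xi\in\mathbb R^{d_i}\},&\text{otherwise}.\end{cases}$$

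In the second case, this is the tangent space to $D_{T_i}$ at $\Phi_i(\bar x)$.

**Corollary 4.1** *The set $D_{T_i}$ has a $C^1$-lifting if, and only if, $\operatorname{sing}J_i$ is null. If this holds for all $i$, there are $C^1$-liftings $\varphi_i:\mathbb R^{d_i}\to D_{T_i}$ for which the problem*

$$\min\ f(x)\quad\text{s.t.}\quad\varphi_i(y_i)-\Phi_i(x)=0,\quad i=1,\ldots,m, \tag{4.4}$$

*has the following properties.*

(a) *The projection $(x,y)\mapsto x$ is a homeomorphism of the feasible set of* (4.4) *onto that of* (1.1)*. It therefore gives one-to-one correspondences between local solutions and between global solutions.*

(b) *A feasible point $(\bar x,\bar y)$ is stationary for* (4.4) *with Lagrange multiplier $\mu=(\mu_1,\ldots,\mu_m)$ if, and only if,*

$$f'(\bar x)=\sum_{i=1}^m(\Phi_i'(\bar x))^{\rm T}\mu_i,\qquad \mu_i\perp\Theta_i(\bar x),\quad i=1,\ldots,m. \tag{4.5}$$

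(c) *The constraint gradients of* (4.4) *are linearly independent at a feasible point $(\bar x,\bar y)$ if, and only if, system* (4.5) *with $f'(\bar x)$ replaced by $0$ has only the solution $\mu=0$.*

**Proof.** The first assertion follows from (2.1) and Theorem 4.2. Take $h_i$ from the last assertion of that theorem for $F=J_i$, and set $\varphi_i=(J_i\circ h_i,\ J_i\circ h_i-h_i)$. The inverse of the projection in (a) is given by $y_i=h_i^{-1}(G_i(x)-H_i(x))$, which is continuous. The range of $\varphi_i'(\bar y_i)$ is $\Theta_i(\bar x)$. Hence $(\varphi_i'(\bar y_i))^{\rm T}\mu_i=0$ is equivalent to $\mu_i\perp\Theta_i(\bar x)$, which gives (b) and (c). ∎

For MPCC we have $J_i(v)=\max\{0,v\}$, and the choice $h_i(y)=-y|y|$ gives (1.2). Conditions (b) and (c) then become weak stationarity and the MPCC linear independence constraint qualification, as in [11, 19]. For $d_i>1$, note that (4.5) places no restriction on the whole block $\mu_i$ at a singular point. This is a weak condition, and liftings adapted to a particular cone may retain more information.

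Let us relate Theorems 4.1 and 4.2 to earlier work. On the line, they belong to the classical theory of changes of variable [5, 7, 12] and of critical values [2]. The results of [16, 17] hold in all dimensions and need no Lipschitz assumption, and [17] provides any finite order of smoothness. They do require a semialgebraic or definable mapping. Theorem 4.2 concerns first derivatives only, but it allows an arbitrary closed null singular set, which is the largest class possible.

The expansion of small sets has also been studied in terms of volume. Using the covering theorem of Alberti, Csörnyei and Preiss [1], Fischer and Kneuss [9] construct planar bi-Lipschitz mappings whose Jacobian determinant is increased on a given small set. A bound on the determinant does not suffice for (1.3), which requires expansion in every direction. For quasiconformal mappings, where the two kinds of expansion are comparable, Bishop [3] found an obstruction: an $A_1$ weight blowing up on a null set need not be comparable to any quasiconformal Jacobian. Our construction imposes no bound on distortion.

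## 5 Examples

We first show that monotonicity places no restriction on the singular set.

**Example 5.1** Every closed set $E\subset\mathbb R^d$ equals $\operatorname{sing}J$ for the resolvent $J$ of some maximal monotone operator.

Let $\kappa(v)=v_1^3/\|v\|$, with $\kappa(0)=0$. Its gradient is positively homogeneous of degree one and smooth away from the origin, so it has a Lipschitz constant $\ell$. This gradient is even and not identically zero. It is therefore nonlinear, and hence not differentiable at the origin.

Take a finite or countable set of distinct points $v^k$ dense in $E$, and numbers $c_k>0$ with $\ell\sum_kc_k(1+\|v^k\|)\le1/4$. Define

$$J(v)=v/2+\sum_kc_k\,\kappa'(v-v^k).$$

The mapping $2J-I$ is nonexpansive, so $J$ is the resolvent of the maximal monotone operator $J^{-1}-I$. Outside $E$, the differentiated series converges uniformly, so $J$ is continuously differentiable there. At $v^k$, the $k$-th term is not differentiable. The sum of the other terms is differentiable there, because each of them is and their Lipschitz constants are summable. Hence $\operatorname{sing}J=E$.

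Both outcomes of the criterion also occur for variational inequalities. If $T$ is the normal cone mapping of a closed convex set $K$, then $J$ is the projection $\pi_K$ onto $K$.

**Example 5.2** By Vitali's covering theorem, almost all of the unit sphere in $\mathbb R^3$ can be covered by countably many pairwise disjoint closed caps, each smaller than a hemisphere. Let $K_j$ be the part of the unit ball that remains after cutting off the $j$-th cap along its base plane, and let $K=\bigcap_jK_j$.

On the open cone generated by the interior of the $j$-th cap, $\pi_{K_j}$ takes values in $K$, so $\pi_K=\pi_{K_j}$ there. Each $\pi_{K_j}$ is semialgebraic and thus has a null singular set. These cones cover almost all of $\mathbb R^3$. Hence $\operatorname{sing}\pi_K$ is null, and a $C^1$-lifting exists. The body $K$ has infinitely many two-dimensional faces, so it is not definable in any o-minimal structure.

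**Example 5.3** Let $K\subset\mathbb R^2$ be a compact convex body whose corners are dense in its boundary. Suppose that $\pi_K$ is continuously differentiable on an open disc outside $K$. Its derivative must vanish there, since otherwise the boundary of $K$ would contain a regular $C^1$-arc. Thus the disc lies in the normal sector attached to one corner.

The parts of all these sectors within distance $t$ of $K$ have total area at most $\pi t^2$. By Steiner's formula, the set of all points outside $K$ within this distance has area $Pt+\pi t^2$, where $P>0$ is the perimeter. Hence $\operatorname{sing}\pi_K$ has positive measure, and no $C^1$-lifting exists.

Our last result shows that continuous differentiability cannot be improved in Theorem 4.2.

**Proposition 5.1** *Let $d\ge1$, and let $\omega:(0,\infty)\to(0,1]$ be nondecreasing, with $\omega(t)\to0$ as $t\to0$.*

*Then there is a maximal monotone operator on $\mathbb R^d$ whose resolvent $J$ has a countable compact singular set, but for which no $C^1$-lifting $\varphi:\mathbb R^d\to\operatorname{gph}J$ satisfies $\|\varphi'(y)-\varphi'(z)\|=O(\omega(\|y-z\|))$ on every bounded set.*

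**Proof.** Choose $t_k\to0$ with $\omega(t_k)\le4^{-kd}$. Let $E$ consist of the origin and, for each $k\ge1$, a finite $t_k\omega(t_k)$-net of the cube $[0,2^{-k}]^d$. Then $E$ is countable and compact. Take $J$ from Example 5.1 with $\operatorname{sing}J=E$.

Suppose that $\varphi=(h,J\circ h)$ has the stated regularity. For small $t$, cover the compact set $h^{-1}(E)$ by $O(t^{-d})$ balls of radius $t$ centered in it. By Proposition 2.1, $h'$ is singular at their centers. The $t\omega(t)$-neighborhood of the image of each ball under $h$ therefore lies in a box with $d-1$ sides of length $O(t)$ and one side of length $O(t\omega(t))$.

It follows that the $t\omega(t)$-neighborhood of $E$ has measure $O(\omega(t))$. For $t=t_k$, this gives $2^{-kd}=O(4^{-kd})$, a contradiction. ∎

## 6 Concluding Remarks

For locally Lipschitz graphs, and in particular for graphs of maximal monotone operators, Sard's theorem is the only obstruction to a continuously differentiable one-to-one lifting. This is an existence result. We make no claim that the liftings can be evaluated efficiently, and by Proposition 5.1 the Lipschitz-continuous derivatives used in [11] require further assumptions.

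Theorem 3.1 also has a geometric consequence. Taking a ball for $W$ and rescaling $h_1^{-1}$, we find that every compact null set has a neighborhood that embeds into an arbitrarily small prescribed ball in such a way that no curve is shortened. Guth's "sponge problem" asks for such an embedding into the unit ball for every open set of sufficiently small volume. We do not prove that uniform statement.

We also leave open whether, for $d\ge2$, every Lipschitz graph has a homeomorphic parametrization that is differentiable everywhere, with a possibly discontinuous derivative. For curves, the answer is affirmative [6, 22].
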